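# The Sharp Constant in the Recovery Guarantees for NIHT and CGIHT Restarted

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Blanchard's guarantees for Normalized Iterative Hard Thresholding (NIHT) and restarted Conjugate Gradient Iterative Hard Thresholding (CGIHT) under sparsity in levels bound the ratio $R=(U_{3k}+L_{3k})/(1-L_k)$ of asymmetric restricted isometry constants. They require $R<1/\sqrt3$ for NIHT and at least $R<1/(1+2\sqrt3)$ for CGIHT Restarted. We prove that, for both algorithms, the best bound on $R$ valid for all sparsities is exactly $1$. For total sparsity $k\ge3$ and any levels more than twice as long as their local sparsities, we construct problems with $R\le 1+O(1/k)$ on which both algorithms alternate forever between two wrong supports. The failure persists under small perturbations. Conversely, both algorithms converge linearly and are stable to noise whenever $R<1$.

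**INDEX TERMS** Compressed sensing, conjugate gradient iterative hard thresholding, lower bounds, restricted isometry constants, sparsity in levels.

## I. INTRODUCTION

### A. COMPRESSED SENSING AND ADAPTIVE STEP SIZES

Compressed sensing seeks a sparse vector $x\in\mathbb R^n$ from measurements $y=Ax+e$, where $A\in\mathbb R^{m\times n}$. Iterative hard thresholding alternates a gradient step with a projection onto the sparse vectors. NIHT [2] chooses the step by a line search on the current support. CGIHT Restarted [3] also uses conjugate directions until that support changes. Neither step size requires knowledge of the restricted spectrum of $A$.

Blanchard [1] analyzed both algorithms for vectors that are sparse in levels. The guarantees there are governed by

$$R=\frac{U_{3k}+L_{3k}}{1-L_k},\tag{1}$$

the width of the restricted spectrum multiplied by the largest admissible step. We determine how large $R$ can be allowed to be.

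### B. OUTLINE AND CONTRIBUTIONS

Section II fixes the model and algorithms and reviews earlier bounds. Section III states two matching results.

- Theorem 1 gives an open set of problems with $R\le(2k+1)/(2k-3)+\epsilon$ on which both algorithms fail from their prescribed initialization. It applies whenever $k\ge3$ and each level is more than twice as long as its local sparsity. This includes standard sparsity. No ties or undefined step sizes occur.
- Theorem 2 proves stable recovery by both algorithms when $R<1$, for every level structure. If a line search degenerates to $0/0$, any step in the usual range may be taken.

Thus the factors multiplying $R$ in [1, Thms. 1 and 2] can both be replaced by $1$, and by no smaller constant. Section IV describes the example, and Appendix A completes the proofs.

### C. NOTATION

Norms are Euclidean. The vector $z_T$ agrees with $z$ on the index set $T$ and vanishes elsewhere, and $A_T$ is the corresponding column submatrix. The indicator vector of $T$ is $\mathbf 1_T$, and $\mathbf 1_j$ is the $j$th coordinate vector. Superscripts count iterations. The symbols $c_0,c_1,\dots$ denote absolute constants.

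## II. STRUCTURED SPARSITY

### A. SPARSITY IN LEVELS

Partition $\{1,\dots,n\}$ into intervals $I_i$, called levels, and fix local sparsities $k_i\le|I_i|$ with total $k$ [4]. Let $\Delta_{ck}$ be the family of sets with at most $ck_i$ indices in each $I_i$, and let $\Sigma_{ck}$ be the vectors supported on such sets. A set is *full* if it has exactly $k_i$ indices in each level.

The asymmetric restricted isometry constants $L_{ck},U_{ck}$ are the least nonnegative numbers satisfying

$$(1-L_{ck})\|z\|^2\le\|Az\|^2\le(1+U_{ck})\|z\|^2,\qquad z\in\Sigma_{ck}.$$

The operator $\mathrm{DetectSupport}(w)$ returns a full set indexing the $k_i$ largest magnitudes of $w$ in each level.

### B. GREEDY ALGORITHMS FOR STRUCTURED SPARSITY

Both algorithms start from $T^0=\mathrm{DetectSupport}(A^*y)$ and $x^0=(A^*y)_{T^0}$. In iteration $l\ge0$, with $T=T^l$, they compute

$$r^l=A^*(y-Ax^l),\qquad p^l=r^l+\beta^lp^{l-1},\qquad \alpha^l=\frac{\|r^l_T\|^2}{\|Ap^l_T\|^2},$$

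$$w^l=x^l+\alpha^lp^l,\qquad T^{l+1}=\mathrm{DetectSupport}(w^l),\qquad x^{l+1}=w^l_{T^{l+1}}.$$

**NIHT** always takes $\beta^l=0$. As in [1], it omits the backtracking safeguard of [2].

**CGIHT Restarted** takes $\beta^l=\|r^l_T\|^2/\|r^{l-1}_T\|^2$ when $l\ge1$ and $T^l=T^{l-1}$, and $\beta^l=0$ otherwise.

If $r^l_T=0$, these formulas degenerate. We then set $\beta^l=\beta^{l+1}=0$ and allow any $\alpha^l\in[(1+U_k)^{-1},(1-L_k)^{-1}]$, the range established for all other steps in [1]. The lower bound does not use this convention.

### C. EARLIER GUARANTEES

The sufficient conditions in [1] are

$$\sqrt3\,R<1\qquad\text{and}\qquad\frac{1+2\sqrt3-\sqrt3L_k+(1+\sqrt3)U_k}{1-L_k}\,R<1\tag{2}$$

for NIHT and CGIHT Restarted, respectively. Inserting the thresholding estimate of Shen and Li [5] and Zhao and Luo [6] into the NIHT proof reduces $\sqrt3$ to $(1+\sqrt5)/2$. That estimate is tight, so further progress must use more about the iteration.

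Constant steps are covered by other results, such as [6] and [7], which do not apply to the adaptive steps above. Cartis and Thompson [8] study stable points on wrong supports for constant steps and for safeguarded NIHT. Such points motivate our example.

## III. RECOVERY GUARANTEES AND THEIR LIMIT

**Theorem 1 (Lower bound).** *Suppose $k\ge3$ and $|I_i|\ge2k_i+1$ for all $i$, and let $\epsilon>0$. There are a positive definite matrix $G$, a vector $x$ whose support is a full set, and $\epsilon_0=\epsilon_0(k,\epsilon)>0$ with the following property. If*

$$\max_{i,j}|(A^*A-G)_{ij}|\le\epsilon_0,\qquad\|e\|\le\epsilon_0,$$

*then*

$$R\le\frac{2k+1}{2k-3}+\epsilon,$$

*and NIHT and CGIHT Restarted generate the same iterates from $y=Ax+e$. Every step size is defined and every support selection is unique. The supports alternate between two sets, each containing only one index of $\operatorname{supp}(x)$, and $\|x^l-x\|\ge\sqrt{k-1}$ for all $l$.*

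Since $\epsilon_0$ does not depend on $n$, the Johnson–Lindenstrauss lemma applied to the columns of $G^{1/2}$ supplies such matrices with $m=O_{k,\epsilon}(\log n)$ rows.

To match this bound for CGIHT Restarted, the cost of its memory must be measured accurately. The next lemma expresses each step through the gradient at an averaged iterate. The averaging is classical minimal residual smoothing [9], [10]. The estimate (4) is what the sharp constant requires: it vanishes at both ends of the step size range.

Write $g(z)=A^*(Az-y)$.

**Lemma 1.** *Suppose $\|z\|^2\le\|Az\|^2\le\Lambda\|z\|^2$ on $\Sigma_k$, where $\Lambda\le2$. For either algorithm, set $t^0=0$, $\bar x^0=x^0$, and*

$$t^l=\beta^l(1+t^{l-1}),\qquad\bar x^l=\frac{x^l+t^l\bar x^{l-1}}{1+t^l}.$$

*Then $\bar x^l$ is supported on $T^l$. With $z^l=g(\bar x^l)_{T^l}$, there is $s\in[1,\Lambda]$ such that*

$$w^l=x^l-s^{-1}g(\bar x^l),\qquad\|Az^l\|^2=s\|z^l\|^2,\qquad\|x^l-\bar x^l\|^2\le t^l\|z^l\|^2,\tag{3}$$

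$$t^l\le\pi:=\frac{(\Lambda-s)(s-1)}{s^2}\le\frac18.\tag{4}$$

*Proof:* The bound $\pi\le1/8$ follows from $\Lambda\le2$ and $(3s-4)^2\ge0$. We prove the other claims by induction, together with

$$p^l=-(1+t^l)g(\bar x^l),\qquad\|r^l_{T^l}\|^2=(1+t^l)\|z^l\|^2.\tag{5}$$

Everything is immediate when $\beta^l=0$. Otherwise, drop the superscript $l$. Since the last restart, the algorithm has run the conjugate gradient method on $T$, so $r_T$ is orthogonal to all earlier directions of that run.

The first identity in (5) holds because $g$ is affine. By induction, $t=\|r_T\|^2/\|z^{l-1}\|^2$, and $(1+t)z=-r_T+tz^{l-1}$ is an orthogonal sum. This gives the second identity in (5) and $-\langle r_T,z\rangle=\|z\|^2$. Substitution into $\alpha p$ proves the first two claims in (3).

Let $H=A_T^*A_T$ and $\zeta=x^l-\bar x^l$. Then $H\zeta=-r_T-z$. Moreover, $\zeta$ lies in the span of the earlier directions restricted to $T$, so $\zeta\perp r_T$. Therefore

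$$\langle H\zeta,z\rangle=0,\qquad\|H\zeta\|^2=t\|z\|^2,\qquad\chi:=\langle\zeta,H\zeta\rangle=-\langle\zeta,z\rangle>0.$$

As $H\succeq I$, the last claim in (3) follows.

Rescale $z$ and $\zeta$ so that $\|z\|=1$. The Cauchy–Schwarz inequality for the forms $\Lambda I-H$ and $H-I$ gives

$$\Lambda^2\chi^2\le(\Lambda-s)(\Lambda\|\zeta\|^2-\chi),\qquad\chi^2\le(s-1)(\chi-\|\zeta\|^2).\tag{6}$$

In particular, $1<s<\Lambda$. Eliminating $\|\zeta\|^2$ yields

$$\theta:=\frac{\Lambda\chi}{\Lambda-s}\le\frac{s-1}{s}\le\frac12.$$

Finally, $(H-I)(\Lambda I-H)\succeq0$ and the first inequality in (6) imply

$$t\le(\Lambda+1)\chi-\Lambda\|\zeta\|^2\le(\Lambda-s)\theta(1-\theta)\le\pi.\qquad\square$$

**Theorem 2 (NIHT and CGIHT Restarted).** *Fix any levels and local sparsities, and suppose*

$$U_{3k}+L_{3k}<1-L_k.\tag{7}$$

*For every $x\in\Sigma_k$ and $y=Ax+e$, the iterates of either algorithm of Section II-B satisfy*

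$$\|x^l-x\|\le\frac32\,\mu^l\|x^0-x\|+\frac{c_0\|e\|}{(1-R)\sqrt{1-L_k}},\qquad\mu=1-\frac{1-R}{360}.$$

The constant $360$ has not been optimized. For small $R$, the rates in [1] are better.

**Corollary 1.** *For either algorithm and any constant $c>0$, the condition $c(U_{3k}+L_{3k})<1-L_k$ guarantees noiseless recovery for all sparsities and dimensions if and only if $c\ge1$. This remains true if the number of levels is prescribed.*

*Proof:* Use Theorem 2 when $c\ge1$. When $c<1$, use Theorem 1 with $k$ large and $\epsilon$ small. $\square$

With $\delta_{3k}=\max(L_{3k},U_{3k})$, condition (7) holds whenever $\delta_{3k}<1/3$. The corresponding values from (2) are about $0.224$ and $0.091$. Our sharpness claim concerns $R$, and we do not claim that $1/3$ is the best symmetric constant.

## IV. AN ATTRACTING CYCLE

A fixed point on a wrong support would not prove Theorem 1. Its step size is $0/0$, and a perturbation may trigger a long step that escapes. We instead let two indices displace each other in every iteration. This keeps the restricted residual away from zero, holds the step near its shortest value, and forces a restart each time.

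Take a full set $S=\{o\}\cup S'$. Outside $S$, choose a set $D\cup\{a\}$, with $a\notin D$, having as many indices in each level as $S'$. Choose one further index $b$ in the level of $a$. Then

$$T_a=\{o,a\}\cup D,\qquad T_b=\{o,b\}\cup D$$

are full. Define

$$\kappa=\frac1{3(k-1)},\qquad u=\mathbf 1_{D\cup\{a,b\}}-\mathbf 1_{S'},\qquad v=\mathbf 1_a-\mathbf 1_b,$$

$$G_0=I-\kappa uu^*+\kappa vv^*.$$

Perturbing the identity in a single direction is familiar from lower bounds for $\ell_p$ minimization [11]. The additional term $\kappa vv^*$ drives the alternation.

Since $u\perp v$ and $\|u\|^2=2k-1$, the spectrum of $G_0$ lies in $[1/3-\kappa,\,1+2\kappa]$. Here $\kappa\le1/6$, so $G_0$ is positive definite. On $k$-sparse unit vectors its quadratic form is at least $1-k\kappa=2/3-\kappa$. A matrix with Gram matrix $G_0$ therefore has

$$R\le\frac{2/3+3\kappa}{2/3-\kappa}=\frac{2k+1}{2k-3}.\tag{8}$$

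Let $x=M\mathbf 1_o+\mathbf 1_{S'}$ with $M\ge2$, and put

$$\tau=\Big(2-\frac{3\kappa^2}{1-\kappa}\Big)^{-1}\in\Big(\frac12,\frac{10}{19}\Big],\qquad\tau'=\frac{\tau}{1-\kappa}.$$

For $j\in\{a,b\}$, define $x^{(j)}=M\mathbf 1_o+\tau\mathbf 1_D+\tau'\mathbf 1_j$. The constants are chosen so that $\kappa\langle u,x^{(a)}-x\rangle=\tau$. At $x^{(a)}$, the residual $r=G_0(x-x^{(a)})$ has the following entries and vanishes elsewhere.

| | $o$ | $D$ | $a$ | $b$ | $S'$ |
|---|---|---|---|---|---|
| $x^{(a)}$ | $M$ | $\tau$ | $\tau'$ | $0$ | $0$ |
| $r$ | $0$ | $0$ | $-2\kappa\tau'$ | $\tau'$ | $1-\tau$ |
| $x^{(a)}+r$ | $M$ | $\tau$ | $\tau-\kappa\tau'$ | $\tau'$ | $1-\tau$ |

The residual on $T_a$ is a nonzero multiple of $\mathbf 1_a$, so the step size is $1/(G_0)_{aa}=1$. In the last row, the entries on $T_b$ are at least $\tau$, and all others are strictly smaller in magnitude. Hence one NIHT step sends $x^{(a)}$ to $x^{(b)}$, and by symmetry the next step returns.

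Appendix A-C shows that this cycle attracts, and that an arbitrarily small change in $G_0$ places the initialization in its basin when $M$ is large.

## V. CONCLUSION

Measured by the ratio (1), NIHT and CGIHT Restarted have the same worst case threshold, $R=1$. The gap between the two conditions in (2) is therefore not a property of the algorithms. The lower bound uses a specially constructed matrix and a signal with one large entry, so it does not describe average case behavior. Neither theorem addresses CGIHT without restarts.

## APPENDIX A: PROOFS

The proof of Theorem 2 uses a norm that weights missed coordinates differently from selected ones. We bound its change by adding nonnegative quadratic expressions until the estimate can be checked one coordinate at a time. This use of multipliers follows the S-procedure, as applied to optimization algorithms in [12].

### A. TECHNICAL LEMMAS

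Assume (7). Dividing $A$, $y$ and $e$ by $\sqrt{1-L_k}$, while retaining $x^0$ and $T^0$, leaves all iterates unchanged. We make this normalization. In terms of the original constants, set

$$\eta=\frac{1-R}{2},\qquad\Lambda=\frac{1+U_{3k}}{1-L_k}+\eta.$$

Since $L_{3k}\ge L_k$, we have $1<\Lambda\le1+R+\eta<2$, so Lemma 1 applies. For $W\in\Delta_{3k}$, the matrix $N=\Lambda I-A_W^*A_W$ satisfies

$$\eta I\preceq N\preceq(1-\eta)I.\tag{9}$$

Its quadratic form is at most $\Lambda-1$ on unit vectors in $\Sigma_k$ supported on $W$.

Choose

$$(C,B)=(2,\tfrac23)\ \text{ if }\Lambda\le\tfrac53,\qquad(C,B)=(3,\tfrac65)\ \text{ if }\Lambda>\tfrac53.$$

In both cases $1/B=1/C+1/(C-1)$. Fix a full set $S\supseteq\operatorname{supp}(x)$ and define

$$P_l(d)=\|d_{T^l}\|^2+B\|d_{S\setminus T^l}\|^2.$$

Now fix an iteration, and take $t,s,z,\pi$ from Lemma 1. Partition $W=S\cup T^l\cup T^{l+1}$ into

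$$T=T^l,\qquad O=S\setminus T,\qquad Z=W\setminus(S\cup T).$$

With all vectors restricted to $W$, put

$$\sigma=1/s,\qquad d=\bar x^l-x,\qquad\zeta=x^l-\bar x^l,\qquad v=d-\sigma g(\bar x^l).$$

Finally, let $V^l=\|\zeta\|^2/t$, with $V^l=0$ if $t=0$, and define $C'$ by $1/C'=1/C-\pi$.

**Lemma 2.** *The next error satisfies*

$$P_{l+1}(x^{l+1}-x)\le V^l+C'\|v_T\|^2+C\|v_Z\|^2+\sum_{j\in O}\max\{v_j^2,\ Bd_j^2-(C-1)(d_j-v_j)^2\}.$$

*Proof:* Write $w=w^l$ and $T'=T^{l+1}$. On $W$ we have $w-x=v+\zeta$. Since $S$ is full, $\|w_{T'\setminus S}\|^2-\|w_{S\setminus T'}\|^2\ge0$. Adding $C-1$ times this quantity to $P_{l+1}(x^{l+1}-x)$ gives

$$\|(w-x)_{T'\cap S}\|^2+C\|(w-x)_{T'\setminus S}\|^2+\sum_{j\in S\setminus T'}\big(Bx_j^2-(C-1)w_j^2\big).$$

By Cauchy–Schwarz, $Bx_j^2\le(C-1)w_j^2+C(w_j-x_j)^2$. Thus each index of $T\cup Z$ contributes at most $C(v_j+\zeta_j)^2$. On $O$ we have $x_j=-d_j$ and $w_j=v_j-d_j$, which gives the stated maximum.

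The vector $\zeta$ is supported on $T$, and $\|\zeta\|^2\le\pi V^l$ by (4). Hence

$$\|v_T+\zeta\|^2\le(1/C'+\pi)(C'\|v_T\|^2+V^l)=C^{-1}(C'\|v_T\|^2+V^l).\qquad\square$$

Next let $f=\Lambda d-g(\bar x^l)$, $h=d-f$, $\lambda=\Lambda-1$ and $\omega=s-\lambda$. Define

$$F_0=\langle d,f\rangle-\|f\|^2,\qquad F_1=\langle d,f\rangle,\qquad F_U=\lambda\langle d,f\rangle-\|f_U\|^2\quad(U=T,O).$$

For parameters $\gamma,a,b\in(0,1]$ with $\gamma b\ge a^2\omega$, also define

$$F_2=\gamma\langle d,h\rangle-2a\langle z,h\rangle+b\|z\|^2.$$

**Lemma 3.** *Let $\nu=(A^*e)_W$ and $E=c_1\|\nu\|(\|d\|+\|\nu\|)$. Then $F_0\ge\frac\eta2\|d\|^2-E$, and each of $F_1,F_T,F_O,F_2$ is at least $-E$.*

*Proof:* We have $f=Nd+\nu$, $h=(I-N)d-\nu$ and $\|z\|\le2\|d\|+\|\nu\|$. Replacing $f$ by $Nd$ and $h$ by $(I-N)d$, while keeping $z$, changes each expression by at most $E$. Make this replacement.

The bounds on $F_0$ and $F_1$ follow from (9) and $\eta\le1/2$. Since $T,O\in\Delta_k$, Cauchy–Schwarz for $N$ gives

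$$\|f_U\|^4=\langle f_U,Nd\rangle^2\le\lambda\|f_U\|^2\langle d,Nd\rangle,$$

so $F_U\ge0$. By (3), $\langle z,(I-N)z\rangle=\omega\|z\|^2$. Therefore

$$\gamma F_2\ge\langle\gamma d-az,(I-N)(\gamma d-az)\rangle\ge0.\qquad\square$$

Each of these expressions is a sum over coordinates.

**Lemma 4.** *There is a combination $\Psi=\sum_{j\in W}\psi_j$ of $F_0,F_1,F_T,F_O,F_2$ whose coefficients are nonnegative and bounded by an absolute constant, with the coefficient of $F_0$ at least $1/2$, such that*

$$\begin{aligned}
&\text{(a)}\quad C'v_j^2+\psi_j\le d_j^2&&(j\in T),\\
&\text{(b)}\quad v_j^2+\psi_j\le Bd_j^2&&(j\in O),\\
&\text{(c)}\quad \psi_j\le(C-1)(d_j-v_j)^2&&(j\in O),\\
&\text{(d)}\quad Cv_j^2+\psi_j\le0&&(j\in Z).
\end{aligned}$$

*Proof:* We drop the subscript $j$. Put $u=\sigma f$ and $\rho=\sigma\Lambda-1\in[0,\Lambda-1]$. Then

$$v=u-\rho d,\qquad\pi=\rho(1-\sigma),\qquad\tfrac12\le\sigma\le1.$$

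Since $d=0$ on $Z$, property (d) is immediate in each case below.

In Cases 1 and 2 we have $\Lambda\le5/3$. Set $\varphi=\rho(2-3\rho)\in[0,1/3]$. From $\sigma\ge3(1+\rho)/5$ we obtain

$$\pi\le\frac\varphi5,\qquad C'-2=\frac{4\pi}{1-2\pi}\le\varphi.\tag{10}$$

**Case 1: $\Lambda\le5/3$ and $\rho\le9/20$.** Take

$$\Psi=\sigma^2\big(2F_0+(1-\rho^2)F_T+(1+\rho^2)F_O\big).$$

Then $\psi=2(1+\rho)du-qu^2$, where $q$ equals $3-\rho^2$, $3+\rho^2$ and $2$ on $T$, $O$ and $Z$, respectively.

On $O$,

$$v^2+\psi=\rho^2d^2+2du-(2+\rho^2)u^2\le\Big(\rho^2+\frac1{2+\rho^2}\Big)d^2.$$

The coefficient increases with $\rho$ and is below $0.66$ at $9/20$, which proves (b). Property (c) follows from

$$(d-v)^2-\psi=((1+\rho)d-2u)^2+\rho^2u^2.$$

On $T$ we have $d^2-2v^2-\psi=J-\rho^2u^2$, where $J=(u-(1-\rho)d)^2+\varphi d^2$. Cauchy–Schwarz gives

$$\varphi v^2\le(\varphi+(1-2\rho)^2)J=(1-\rho)^2J,\qquad\varphi u^2\le(1-2\rho^2)J\le(2-3\rho)J.$$

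By (10), $(C'-2)v^2+\rho^2u^2\le((1-\rho)^2+\rho)J\le J$, which proves (a).

**Case 2: $\Lambda\le5/3$ and $9/20<\rho\le2/3$.** Take

$$\Psi=\tfrac{12}5\big(\sigma^2F_0+\sigma(1-\sigma)F_1\big),\qquad\text{so that}\qquad\psi=\tfrac{12}5u(d-u).$$

Maximizing over $u$ gives

$$v^2+\psi\le\Big(\rho^2+\frac{(2.4-2\rho)^2}{5.6}\Big)d^2.$$

The coefficient is convex in $\rho$ and below $0.65$ at both endpoints, which proves (b). Property (c) is trivial if $u(d-u)\le0$. Otherwise,

$$(d-v)^2=(\rho u+(1+\rho)(d-u))^2\ge4\rho(1+\rho)u(d-u)\ge\psi.$$

For (a), note that $C'\le7/3<12/5$. The discriminant condition for $d^2-C'v^2-\psi$ is then

$$C'\big(1-\tfrac{12}5\rho(1-\rho)\big)\le\tfrac{24}{25}.$$

Since $1/C'\ge1/2-\varphi/5$, it suffices that $228\rho^2-252\rho+65\le0$. This convex polynomial is negative at $9/20$ and at $2/3$.

**Case 3: $\Lambda>5/3$ and $\rho\le3/7$.** In $\sigma^2(4F_0+F_T)$, the coefficient of $du$ is $(1+\rho)(1+3/\Lambda)\le2.8(1+\rho)$. Add a nonnegative multiple of $F_1$ to obtain

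$$\psi=2.8(1+\rho)du-qu^2,$$

where $q=5$ on $T$ and $q=4$ elsewhere.

Property (b) follows from $\rho^2+(2.8+0.8\rho)^2/12<1.01$. With $\tilde d=(1+\rho)d$, property (c) reads $2\tilde d^2-6.8\tilde du+6u^2\ge0$, which holds since $6.8^2<48$.

For (a), we have $C'\le24/5<5$ by (4), and the discriminant condition is

$$C'(1-2.8\rho+2.2\rho^2)\le5-1.96(1+\rho)^2.$$

The right side is positive. Also $\sigma\ge(1+\rho)/2$, so $3/C'\ge1-1.5\rho(1-\rho)$. The condition therefore follows from

$$\begin{aligned}
&\big(5-1.96(1+\rho)^2\big)\big(1-1.5\rho(1-\rho)\big)-3(1-2.8\rho+2.2\rho^2)\\
&\qquad=0.04(1-2\rho)+\rho^2\big(1.88-2.94\rho(1+\rho)\big)\ge0,
\end{aligned}$$

where we used $2.94\rho(1+\rho)\le1.8$.

**Case 4: $\Lambda>5/3$ and $\rho>3/7$.** These long steps require the line search inequality $F_2$. Here $\lambda\in[2/3,1]$ and $\omega=1-\Lambda\rho/(1+\rho)\in[0,1/2]$. Moreover,

$$v=\sigma(\omega d-h),\qquad d-v=\sigma(\lambda d+h),\qquad z=\lambda d+h\ \text{ on }T,$$

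$$\frac1{\sigma^2C'}\ge\frac{s^2}3-(2-s)(s-1)=\frac{4s^2-9s+6}{3}\ge\frac5{16}.\tag{11}$$

Take $\Psi=3F_0+F_2$, with parameters interpolated linearly in $\omega$ between the following values.

| $\omega$ | $\gamma$ | $a$ | $b$ |
|---|---|---|---|
| $0$ | $0.09$ | $1$ | $0.3$ |
| $0.2$ | $0.44$ | $0.7$ | $0.3$ |
| $0.5$ | $0.44$ | $0.25$ | $0.1$ |

We first check that $\gamma b\ge a^2\omega$. On $[0,0.2]$,

$$\gamma b-a^2\omega=0.027-0.475\omega+3\omega^2-2.25\omega^3\ge0.027-0.475\omega+2.55\omega^2>0.$$

On $[0.2,0.5]$ we have $b\ge0.4a$ and $a\omega=(1-1.5\omega)\omega\le1/6$, so $\gamma b\ge0.176a\ge a^2\omega$.

Outside $T$, $\psi=(3+\gamma)dh-3h^2$. Since $\sigma\le1$,

$$v^2+\psi\le\Big(\omega^2+\frac{(3+\gamma-2\omega)^2}{8}\Big)d^2.$$

The coefficient is convex on each of the two intervals and below $1.196$ at the three nodes, which proves (b).

Property (c) is trivial unless $dh>0$. In that case, $\sigma\ge1/2$ and $\sigma\lambda=\lambda/(\lambda+\omega)\ge1/2$ give

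$$2(d-v)^2-\psi\ge0.5d^2-2.44dh+3.5h^2\ge0.$$

On $T$, (11) gives $d^2-C'v^2-\psi\ge q_1d^2-q_2dh+q_3h^2$, where

$$q_1=1-3.2\omega^2-b\lambda^2,\qquad q_2=3+\gamma-6.4\omega-2(a-b)\lambda,\qquad q_3=2a-b-0.2.$$

For fixed $d,h$, this form is concave in $\lambda$, and it is concave in $\omega$ on each interval. It suffices to check six corners. At each of them $q_3>0$, and $4q_1q_3-q_2^2$ exceeds the value shown.

| | $\omega=0$ | $\omega=0.2$ | $\omega=0.5$ |
|---|---|---|---|
| $\lambda=2/3$ | $0.54$ | $0.013$ | $0.12$ |
| $\lambda=1$ | $1.34$ | $0.20$ | $0.07$ |

This proves (a). $\square$

### B. NIHT AND CGIHT

*Proof of Thm. 2:* Define $Q^l=P_l(\bar x^l-x)+V^l$. Lemmas 2 and 4 give

$$P_{l+1}(x^{l+1}-x)\le Q^l-\Psi.$$

By Lemma 3 and Young's inequality, $\Psi\ge\frac\eta8\|d\|^2-c_2\|\nu\|^2/\eta$. By (3),

$$Q^l\le\tfrac65\|d\|^2+\|z\|^2\le10\|d\|^2+2\|\nu\|^2.$$

Since $\|\nu\|^2\le2\|e\|^2$, we obtain

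$$P_{l+1}(x^{l+1}-x)\le\Big(1-\frac\eta{80}\Big)Q^l+\frac{c_3}{\eta}\|e\|^2.\tag{12}$$

Now write $t=t^{l+1}$. We claim that

$$Q^{l+1}=\frac{P_{l+1}(x^{l+1}-x)+tP_l(\bar x^l-x)}{1+t}.\tag{13}$$

This is trivial if $t=0$. If $t>0$, then $T^{l+1}=T^l$, so $P_{l+1}=P_l$. The two arguments differ only on $T^l$, where this form has weight one, and (13) is the variance identity for their weighted mean.

Combining (12) and (13) with $P_l(\bar x^l-x)\le Q^l$ and $t\le1/8$ gives

$$Q^{l+1}\le\Big(1-\frac\eta{90}\Big)Q^l+\frac{c_3}\eta\|e\|^2.$$

Hence $Q^l\le(1-\eta/90)^lQ^0+90c_3\|e\|^2/\eta^2$. Also,

$$Q^0\le\tfrac65\|x^0-x\|^2,\qquad\|x^l-x\|^2\le\tfrac32P_l(x^l-x)\le\tfrac{27}{16}Q^l.$$

Take square roots, use $\sqrt{1-\eta/90}\le1-(1-R)/360$, and undo the normalization of $e$. $\square$

### C. THE LOWER BOUND

*Proof of Thm. 1:* We return to the notation of Section IV.

*The cycle attracts.* Among vectors supported on $T_a$ and near $x^{(a)}$, the next support is $T_b$ and the step size is smooth. Perturb $x^{(a)}$ by a vector $\delta$ supported on $T_a$, and put

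$$X=\sum_{j\in D}\delta_j,\qquad Y=\delta_a,\qquad\vartheta=(k-2)\kappa<\tfrac13.$$

The restricted gradient at $x^{(a)}$ is $2\kappa\tau'\mathbf 1_a$. We have $(G_0)_{aa}=1$, $(G_0)_{ao}=0$, and $(G_0)_{aj}=-\kappa$ for $j\in D$. Differentiating the inverse Rayleigh quotient shows that the step size changes to first order by

$$\dot\alpha=\frac1{\tau'}\sum_{j\in D}(G_0\delta)_j=\frac{X-\vartheta(X+Y)}{\tau'}.$$

The first order change in the next iterate is $((I-G_0)\delta+\dot\alpha r)_{T_b}$. It equals $0$ at $o$, $\kappa(X+Y)$ on $D$, and $\kappa(X+2Y)+\tau'\dot\alpha$ at $b$.

After exchanging the labels $a$ and $b$, the Jacobian therefore factors through $(X,Y)$, on which it acts by

$$\begin{pmatrix}\vartheta&\vartheta\\1+\kappa-\vartheta&2\kappa-\vartheta\end{pmatrix}.$$

The eigenvalues are $\kappa\pm\sqrt{\kappa^2+\vartheta(1-\kappa)}$. Their moduli are below $0.8$, because $\kappa\le1/6$.

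Consequently, in a suitable norm, the two-step map sends every sufficiently small closed ball $\mathcal B$ about the error $x^{(a)}-x$ into a smaller concentric ball. Choose $\mathcal B$ so small that, during both steps, the restricted residuals stay away from zero and the support selections hold with a uniform gap.

*The trap persists.* For these prescribed supports, the maps on errors do not depend on $M$. They depend continuously on the entries of $A^*A$ and $A^*e$ indexed by $S\cup T_a\cup T_b$. By compactness, there is $\epsilon_1=\epsilon_1(k)>0$ such that $\mathcal B$ remains invariant, with the same support selections and nonzero restricted residuals, whenever all entries of $A^*A-G_0$ and $A^*e$ have modulus at most $\epsilon_1$. Every remaining coordinate of an update is $O_k(\epsilon_1)$, so $\epsilon_1$ can be chosen independently of $n$.

*The initialization enters the trap.* Put

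$$q=\tau\mathbf 1_D+\tau'\mathbf 1_a-G_0\mathbf 1_{S'},\qquad G=G_0+M^{-1}(q\mathbf 1_o^*+\mathbf 1_oq^*).$$

Since $q_o=0$,

$$Gx=x^{(a)}+M^{-1}\langle q,\mathbf 1_{S'}\rangle\mathbf 1_o.$$

As $M\to\infty$, both $G-G_0$ and $Gx-x^{(a)}$ tend to zero. Fix $M$ large, and then choose $\epsilon_0$ small, both depending only on $k$ and $\epsilon$. Then $G$ is positive definite. For every $A$ and $e$ in the statement, the perturbations are below $\epsilon_1$, the initial support is $T_a$, and $x^0-x\in\mathcal B$.

The restricted isometry constants differ from those of $G_0^{1/2}$ by at most $\|q\|/M+3k\epsilon_0$. These choices and (8) therefore also give the stated bound on $R$.

NIHT now alternates between $T_a$ and $T_b$ forever. Since the support changes in every iteration, CGIHT Restarted always takes $\beta^l=0$ and produces the same iterates. Neither support meets $S'$, on which $x$ has $k-1$ entries equal to one. Hence $\|x^l-x\|\ge\sqrt{k-1}$. $\square$

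## REFERENCES

[1] J. D. Blanchard, "Conjugate gradient iterative hard thresholding for structured sparsity," *IEEE Open J. Signal Process.*, 2022.

[2] T. Blumensath and M. E. Davies, "Normalized iterative hard thresholding: Guaranteed stability and performance," *IEEE J. Sel. Topics Signal Process.*, vol. 4, no. 2, pp. 298–309, 2010.

[3] J. D. Blanchard, J. Tanner, and K. Wei, "CGIHT: Conjugate gradient iterative hard thresholding for compressed sensing and matrix completion," *Inf. Inference*, vol. 4, no. 4, pp. 289–327, 2015.

[4] B. Adcock, S. Brugiapaglia, and M. King-Roskamp, "The benefits of acting locally: Reconstruction algorithms for sparse in levels signals with stable and robust recovery guarantees," *IEEE Trans. Signal Process.*, vol. 69, pp. 3160–3175, 2021.

[5] J. Shen and P. Li, "A tight bound of hard thresholding," arXiv:1605.01656.

[6] Y.-B. Zhao and Z.-Q. Luo, "Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms," arXiv:2007.01451.

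[7] R. Garg and R. Khandekar, "Gradient descent with sparsification: An iterative algorithm for sparse recovery with restricted isometry property," in *Proc. Int. Conf. Mach. Learn.*, 2009.

[8] C. Cartis and A. Thompson, "A new and improved quantitative recovery analysis for iterative hard thresholding algorithms in compressed sensing," arXiv:1309.5406.

[9] M. R. Hestenes and E. Stiefel, "Methods of conjugate gradients for solving linear systems," *J. Res. Nat. Bur. Standards*, vol. 49, pp. 409–436, 1952.

[10] L. Zhou and H. F. Walker, "Residual smoothing techniques for iterative methods," *SIAM J. Sci. Comput.*, vol. 15, no. 2, pp. 297–312, 1994.

[11] M. E. Davies and R. Gribonval, "Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$," *IEEE Trans. Inf. Theory*, vol. 55, no. 5, pp. 2203–2214, 2009.

[12] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, no. 1, pp. 57–95, 2016.
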